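# The Price of the Optimal Random Forest in the Contextual Bandit Problem

Claude

*Autonomous unpublished manuscript*

## Abstract

Féraud, Allesiardo, Urvoy and Clérot proposed to assess contextual bandit algorithms against the *optimal random forest*: the vote of $L$ randomized greedy trees of depth $D$ grown on the true distribution. Their guarantee depends on the smallest gap between competing splits. We determine the regret against this reference when nothing is assumed about the gaps.

Let there be $K$ actions, $M$ binary variables and $T$ steps, and let each variable be available at each node with probability $p$. For fixed $p$ and $D$, and $M$ at least polynomial in $K\log L$, the minimax regret has a sharp threshold. It is of order $\sqrt{KT\log M}$ when $p^D>1/2$, and of order $\sqrt{KT(\log L)^D\log M}$ when $p^D\le 1/2$. For $p^D<1/2$ and an infinite forest, the logarithmic dependence on $M$ is lost: for fixed $K$, the regret is $\sqrt{TM^D}$ up to a logarithmic factor. Under the sparse parity assumption, the same threshold separates the large forests that can be matched in polynomial time from those that cannot.

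## 1 Introduction

A system that selects ads or recommends products observes a context, takes a decision, and learns the reward of that decision only. Its regret is measured against a reference policy. The usual reference is the best policy of a given class (see Auer et al., 2002; Agarwal et al., 2014). Féraud et al. (2016) made another choice: the random forest that would be grown if the distribution were known. This reference is the output of a procedure, and it need not be the best policy of any natural class.

Their algorithm, Bandit Forest, identifies every split of the reference, so its cost is unbounded when two splits are almost tied. A player, however, only needs to earn as much as the forest. We ask what this costs in the worst case, and how the cost grows with the number of trees. The problem is formalized below (see Algorithm 1).

Let $P$ be a distribution of contexts $\mathbf x\in\{-1,1\}^M$ and rewards $\mathbf y\in[0,1]^K$, where $K\ge2$ and $M\ge D\ge1$.

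> **Algorithm 1: The contextual bandit problem**
>
> For $t=1,\dots,T$:
> 1. $(\mathbf x_t,\mathbf y_t)$ is drawn from $P$, independently of the past.
> 2. The player sees $\mathbf x_t$ and selects $k_t\in\{1,\dots,K\}$.
> 3. The player receives $y_{k_t}(t)$.

A *path* $c$ is a sequence of conditions $x_i=v$ on distinct variables. The scores of the action $k$ and of the variable $i$ at $c$ are
$$\mu_k(c)=\mathbb E[y_k\mathbf 1_c],\qquad \mu^i(c)=\sum_{v=\pm1}\max_k\mu_k(c,x_i=v).$$

A *seed* $\theta$ makes each remaining variable available at each path, independently with probability $p\in(0,1]$. We write $q=1-p$. The *$\theta$-optimal greedy tree* splits on the available variable of highest score. It stops at depth $D$, or when no variable is available, and then votes for the action of highest score.

The *optimal random forest* $\pi^*$ plays the action with the most votes among $L$ trees with independent seeds. For $L=\infty$, it plays the most probable vote. All ties go to the smallest index. This is the reference of Féraud et al., with a common depth and with independent subsampling as the randomization.

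As in their work, $P$ is fixed before the seeds are drawn. The player knows the parameters and the seeds. The minimax regret is
$$\mathcal R^*(T)=\inf_{\text{player}}\ \sup_P\ \mathbb E\sum_{t=1}^T\big[y_{\pi^*(\mathbf x_t)}(t)-y_{k_t}(t)\big],$$
where the expectation includes the seeds.

## 2 Our contribution

Table 1 summarizes the regret bounds. The lower bounds hold for every player, including those that use no trees.

**Table 1:** Minimax regret for fixed $p$ and $D$, and large $T$. Theorems 1 to 3 give the exact conditions.

| Subsampling | Regime | $\mathcal R^*(T)$ |
|---|---|---|
| $p^D>1/2$ | any $L\le\infty$, $M\ge\mathrm{poly}(K)$ | $\Theta(\sqrt{KT\log M})$ |
| $p^D\le1/2$ | large finite $L$, $M\ge\mathrm{poly}(K\log L)$ | $\Theta(\sqrt{KT(\log L)^D\log M})$ |
| $p^D<1/2$ | $L=\infty$, fixed $K$ | $\sqrt{TM^D}$, up to $O(\sqrt{\log M})$ |

In comparison with general algorithms for finite policy classes (Auer et al., 2002; Agarwal et al., 2014), there are two differences. First, applied to all votes of $L$ trees, they give a regret of order $\sqrt{KTL2^D\log(KM)}$. We replace $L$ by $(\log L)^D$, and we show that the exponent is exact. Second, lower bounds for the best policy of a class do not apply to our reference. A hard instance must make the greedy procedure itself find something that the player cannot learn.

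Later bandit algorithms based on trees were mainly assessed empirically (see Elmachtoub et al., 2017; Nilsson et al., 2024). In regression, recent analyses of greedy forests assume a sparse model or spectral conditions (see Mei et al., 2026; Vu and Watson, 2026). Mentch and Zhou (2020) observed that stronger subsampling lowers the degrees of freedom of a fitted forest. For the worst-case cost of matching the population forest, the effect goes the other way.

We borrow several ideas. Chen et al. (2025) describe randomized forward selection by weights that depend only on ranks, and we use ranks in the same way. Parities are a familiar way to hide a signal from greedy trees (see Blanc et al., 2021; Tan et al., 2024). Lemma 2 is a quantitative form of the greedy argument for subsums of Kakeya (1914). Lemma 4 extends the hidden expert instances of Ito (2024) and Chase et al. (2025) to many hidden variables. The hardness reduction follows Kalai et al. (2005) and Klivans and Kothari (2014).

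## 3 The optimal random forest

### 3.1 A gentle start

Consider an infinite forest of stumps ($D=1$) with two actions. Sort the variables by score, starting from rank $0$. A stump selects the variable of rank $r$ with probability $pq^r$.

When $p=0.8$, the best variable holds $80\%$ of the votes, and the forest is a single stump. When $p=0.4$, the votes are shared as in Table 2.

**Table 2:** Shares of the vote for $p=0.4$.

| Rank | 0 | 1 | 2 | 3 | 4 | 5 | 6 |
|---|---|---|---|---|---|---|---|
| Share | .4 | .24 | .144 | .0864 | .0518 | .0311 | .0187 |

Suppose that the ranks $0$ and $3$ vote for action 2, and that the ranks above $6$ vote for action 1. Action 2 then holds $48.64\%$ of the votes, and any one of the ranks $1,2,4,5,6$ can make it win. The forest computes a disjunction of five variables, and a rank with less than $2\%$ of the votes matters as much as the others.

The upper bound counts the ranks that a forest visits. The lower bound shows that a constant fraction of them can be made decisive in this way.

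### 3.2 Visited ranks

A *table* $\tau$ gives an ordering of the remaining variables at each path of length less than $D$, and an action at each path of length at most $D$. A table and the seeds define a forest $\pi_\tau$, in which each node takes the first available variable. The distribution $P$ defines a table $\tau^*$ such that $\pi^*=\pi_{\tau^*}$.

**Lemma 1:** *Let $\rho$ be the fraction of tables $\tau$ such that $\pi_\tau=\pi^*$. For every $P$,*
$$\mathbb E\log\frac1\rho\le 9(2W)^D\log(KM),\qquad\text{where } W=\min\Big\{M,\frac{1+\log L}{p}\Big\}.$$

### 3.3 Decisive ranks

The *rank vector* of a tree at $\mathbf x$ lists the ranks of the $D$ variables that it tests on $\mathbf x$. It is undefined if the tree stops early. Let $I_n=\{0,\dots,n-1\}^D$. When $n\le M-D+1$, the rank vector equals $r\in I_n$ with probability
$$w_r=p^Dq^{|r|},\qquad |r|=r_1+\dots+r_D .$$
The probability that it does not belong to $I_n$ is at most $Dq^n$. We write $w(A)=\sum_{r\in A}w_r$.

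**Lemma 2:** *Let $p_0^D<1/2$. There is $C_1=C_1(D,p_0)$ with the following property. Let $p\le p_0$, let $\ell\ge C_1p^{-1}\log(2/p)$ be an integer, and set $n=2\ell$ and $\delta=p^Dq^\ell/4$. Then $Dq^n\le\delta$, and there are disjoint sets $A,B\subset I_n$ such that*
$$|B|\ge\frac{\ell^D}{C_1},\qquad \tfrac12-3\delta\le w(A)\le\tfrac12-2\delta,\qquad 4\delta\le w_r\le\tfrac12-2\delta\quad(r\in B).$$

The set $A$ is just short of a majority, and any element of $B$ completes it.

### 3.4 Steering the greedy trees

A *layout of width $n$* consists of:

- distinct variables $u_{d,j}$, for $1\le d<D$ and $0\le j<n$;
- disjoint pools $Z_v$ of further variables, for $v\in\{-1,1\}^{D-1}$;
- a variable $z(r,v)\in Z_v$ for each $r\in I_n$ and each $v$, such that changing only $r_D$ changes $z(r,v)$.

A distribution $P^0$ is *flat* if $\mu_k(c)=P^0(c)/2$ for all actions and all paths of length at most $D$.

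**Lemma 3:** *For every layout and every action $k\ne1$, there is a table $\tau$ with the following properties.*

1. *Its trees vote only for $1$ or $k$. A tree with rank vector $r\in I_n$ votes for $k$ if and only if $z(r,v)=1$, where $v=(u_{1,r_1},\dots,u_{D-1,r_{D-1}})$.*
2. *Every flat distribution is a limit in total variation of distributions whose table is $\tau$.*

For a fixed player and horizon, expected rewards are continuous in total variation. Hence **a regret bound that holds for all $P$ also holds on every flat distribution against the prescribed forest $\pi_\tau$**.

### 3.5 Hidden variable selection

Consider the following game. At each step the player sees $b$ independent blocks. Block $a$ contains an address $J^a$, uniform in a set of size $N$, and $m$ independent uniform signs $\sigma^a_1,\dots,\sigma^a_m$.

An action $k\in\{2,\dots,K\}$, a block $a$, and an index $i_j\in\{1,\dots,m\}$ for each address $j$ are drawn once, uniformly and independently. They are hidden from the player. Rewards are Bernoulli. The action $k$ has mean $(1+\epsilon h)/2$, where $h=\sigma^a_{i_{J^a}}$ and $0<\epsilon\le1/2$. The other actions have mean $1/2$.

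**Lemma 4:** *For every $\kappa\in(0,1)$ there is $C_0$ such that the expected total reward of any player is at most $(1+\kappa\epsilon)T/2$, provided that $m\ge C_0$ and one of the following holds:*

- *(a) $\epsilon^2T\le N\log m/C_0$;*
- *(b) $\epsilon^2T\le KN\log m/C_0$ and $b=m\ge(KN)^5$.*

## 4 Rank Forest

Rank Forest runs Exp4 (Auer et al., 2002), in its form for losses, with one expert per table (see Algorithm 2). Lemma 1 shows that many of these experts coincide with the reference.

> **Algorithm 2: Rank Forest**
>
> **Inputs:** the seeds, and a bound $H$ on $\mathbb E\log(1/\rho)$.
>
> Set $\lambda=\sqrt{2H/(KT)}$ and give weight 1 to every table. For $t=1,\dots,T$:
> 1. Let $Q_t(k)$ be the share of the weight held by the tables such that $\pi_\tau(\mathbf x_t)=k$.
> 2. Play $k_t\sim Q_t$.
> 3. Multiply by $\exp(-\lambda(1-y_{k_t}(t))/Q_t(k_t))$ the weight of each table such that $\pi_\tau(\mathbf x_t)=k_t$.

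**Theorem 1:** *For all values of the parameters, including $L=\infty$, the expected regret of Rank Forest is at most*
$$5\sqrt{KT(2W)^D\log(KM)}.$$

**Theorem 2:** *Let $p_0^D<1/2$. There is $C=C(D,p_0)$ such that, when $p\le p_0$ and $W\ge Cp^{-1}\log(2/p)$,*
$$\mathcal R^*(T)\ge\frac1C\min\Big\{T,\sqrt{TW^D\log(2M/W)}\Big\}.\tag{a}$$
*When in addition $M\ge(KW)^{12D}$,*
$$\mathcal R^*(T)\ge\frac1C\min\Big\{T,\sqrt{KTW^D\log M}\Big\}.\tag{b}$$
*Under the same conditions on $W$ and $M$, the bound (b) also holds when $p^D=1/2$, with $C=C(D)$.*

The bound (b) matches Theorem 1 in $K$, $M$, $L$, $T$ and $p$ simultaneously. The bound (a) covers the infinite forest, for which $W=M$.

Bound (a) also covers the rate $p=M^{-1/2}$, a common default for the classification forests of Breiman (2001). When $L$ is a sufficiently large fixed power of $M$ and $K$ is fixed, the regret is $M^{D/4}\sqrt T$ up to logarithmic factors.

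Above the threshold, the number of trees does not affect the rate.

**Theorem 3:** *When $p^D>1/2$, there is $C=C(p,D)$ such that, for every $L\le\infty$,*
$$\mathcal R^*(T)\le C\sqrt{KT\log(KM)}.$$
*When also $M\ge\max\{C,K^{12}\}$, we have $\mathcal R^*(T)\ge C^{-1}\min\{T,\sqrt{KT\log M}\}$.*

Rank Forest is not computationally efficient. To see when an efficient player exists, consider examples $(\zeta,Y)$, where $\zeta$ is uniform in $\{-1,1\}^m$ and $Y=\pm1$. The *sparse parity problem* is to distinguish $\mathbb E[Y|\zeta]=0$ from $\mathbb E[Y|\zeta]=\frac12\prod_{i\in S}\zeta_i$, where $S$ is an unknown set of size $s$.

The *sparse parity assumption* states that no exponent $a$ allows this problem to be solved in time $O_s(m^a)$ for every fixed $s$. Assumptions of this kind are standard (see Klivans and Kothari, 2014).

**Theorem 4:** *Fix $p$ and $D$, and let $L=L(T)\ge(\log T)^2$, possibly infinite.*

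- *When $p^D>1/2$, a regret of $O(\sqrt{KT\log(KM)})$ is attained with $O(KM^D)$ arithmetic operations per step.*
- *When $p^D<1/2$ and $K=2$, under the sparse parity assumption, no player running in time $\mathrm{poly}(M,T)$ has regret $\mathrm{poly}(M)\,T^{1-\alpha}$ for a constant $\alpha>0$.*

**Remark 1:** Theorem 1 uses only that $\tau^*$ is fixed before the seeds, so it also holds for the Gini and entropy criteria. It also holds for random subsets containing a fixed proportion, at least $p$, of the remaining variables, as in the experiments of Féraud et al. Indeed, $j$ given variables are then all unavailable with probability at most $q^j$.

**Remark 2:** The hard distributions of Theorems 2 and 4 have very small gaps. They do not conflict with gap-dependent guarantees.

## 5 Conclusion

Without a gap assumption, the cost of competing with the optimal random forest is governed by $p^D$, the probability that a tree follows the greedy path:

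- above $1/2$, a forest of any size costs as much as one tree, up to a constant;
- at or below $1/2$, $L$ trees multiply the regret by $(\log L)^{D/2}$;
- below $1/2$, the infinite forest forces a regret polynomial in $M$, and it cannot be matched in polynomial time if sparse parities are hard.

We have not optimized the dependence of the constants on $D$, nor the exponent $12D$. For the infinite forest below the threshold, a factor $\sqrt{K\log(KM)}$ remains between our bounds.

## 6 Appendix

### 6.1 Notations

| Notation | Description |
|---|---|
| $K,M,L,D,T$ | numbers of actions, variables and trees; depth; horizon |
| $p,\ q=1-p$ | probabilities that a variable is available, unavailable |
| $W$ | $\min\{M,(1+\log L)/p\}$ |
| $\tau,\ \pi_\tau$ | a table and its forest |
| $\rho$ | fraction of the tables that give the policy $\pi^*$ |
| $r,\ w_r$ | a rank vector and its probability |
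| $\Phi(\mathbf x)$ | probability over the seeds that the forest plays the distinguished action $k$ |

### 6.2 Lemma 1

*Proof.* An *entry* is a pair $(c,j)$, where $j$ is a position in the ordering at the path $c$. A tree *consults* it if the tree reaches $c$ and the variables in positions $0,\dots,j-1$ are unavailable. Let $S\ge1$ be the number of entries of $\tau^*$ consulted by at least one tree. For $L=\infty$, we count all the entries.

The trees reach at most $1+2S\le3S$ paths. A table that agrees with $\tau^*$ on the consulted entries and on the actions of these paths gives the same trees. Hence
$$\log(1/\rho)\le S\log M+3S\log K\le3S\log(KM).\tag{1}$$

We always have $S\le\sum_{d\le D}2^{d-1}M^d\le(2M)^D$. Now let $L$ be finite. An entry at a path of length $d-1$ is specified by $d-1$ signs and by a vector $r\in\mathbb N^d$, made of the $d-1$ ranks along the path and the position $j$. A given tree consults it with probability at most $q^{|r|}$.

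Set $s=1/(1+\log L)$. We have $\min(1,x)\le x^s$, $L^s\le e$ and $1-q^s\ge sp$. Therefore
$$\mathbb ES\le\sum_{d=1}^D2^{d-1}\sum_{r\in\mathbb N^d}\min(1,Lq^{|r|})\le\sum_{d=1}^D\frac{2^{d-1}L^s}{(1-q^s)^d}\le e\Big(\frac2{sp}\Big)^D.$$
Thus $\mathbb ES\le e(2W)^D$, and (1) gives the result. ∎

### 6.3 Lemma 2

*Proof.* We have $q^\ell\le e^{-p\ell}\le(p/2)^{C_1}$. For large $C_1$, this gives $Dq^n\le\delta$ and $p^D\le1/2-2\delta$.

The *level* $j$ is the set of $r\in\mathbb N^D$ with $|r|=j$. It has $\nu_j=\binom{j+D-1}{D-1}$ elements, each of weight $p^Dq^j$. Let $q_0=1-p_0\le q$. Since
$$\sum_{i\ge1}\nu_iq_0^i=p_0^{-D}-1>1,$$
there is $s=s(D,p_0)$ such that $\sum_{i=1}^s\nu_iq_0^i\ge1$.

Scan $\mathbb N^D$ level by level. Accept an element if the accepted weight stays at most $1/2-2\delta$, and reject it otherwise. The *deficit* is the difference between this target and the accepted weight.

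After a rejection at level $j$, the deficit is less than $p^Dq^j$. As $\nu_{j+i}\ge\nu_i$, the levels $j+1,\dots,j+s$ together weigh at least $p^Dq^j$. One of them therefore contains a rejection.

The mean of $|r|$ under $w$ is $Dq/p$. By Markov's inequality, the levels below $2D/p$ weigh at least $1/2$, so they contain a rejection. It follows that every level $j\ge2D/p$ has a rejection among the $s$ levels before it. The deficit at the start of such a level is less than $p^Dq^jq_0^{-s}$. Hence at most $q_0^{-s}$ of its elements are accepted, and the total accepted weight is exactly $1/2-2\delta$.

Let $A$ be the set of accepted elements of $I_n$. The weight outside $I_n$ is at most $\delta$, which gives the bounds on $w(A)$. Let $B$ be the set of rejected elements with $|r|\le\ell$. They satisfy $4\delta\le w_r\le p^D$.

For $D=1$, we have $|B|\ge(\ell-2/p)/s$. For $D\ge2$, we have
$$|B|\ge\sum_{\ell/2\le j\le\ell}(\nu_j-q_0^{-s}).$$
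In both cases $|B|\ge\ell^D/C_1$ for large $C_1$. ∎

### 6.4 Lemma 3

*Proof.* Let $U_d=\sum_{j<n}u_{d,j}$ and $\lambda_j=1/(D(j+1))$. Define the multilinear polynomial
$$
\begin{aligned}
g={}&\sum_{d<D}U_1\cdots U_{d-1}\sum_{j<n}(2^{d-1}+\lambda_j)u_{d,j}
+\sum_v\sum_{z\in Z_v}z\prod_{d<D}(1+v_dU_d)\\
&+\sum_v\sum_{r\in I_n}\lambda_{r_D}\,z(r,v)\prod_{d<D}v_du_{d,r_d}.
\end{aligned}
$$
Under $P^1$, the context is uniform, the action $k$ has mean reward $\frac12+g/(2\|g\|_\infty)$, and the other actions have mean reward $\frac12$. Let $P^0$ be flat, and let $P^\eta=(1-\eta)P^0+\eta P^1$ with $0<\eta\le1$.

For a path $c$, set $\alpha=\mathbb E_{P^1}[g|c]$ and $\beta_i=\mathbb E_{P^1}[gx_i|c]$. Under $P^\eta$, all actions other than $k$ are tied, and $\mu_k(c)-\mu_1(c)$ is a positive multiple of $\alpha$. The action at $c$ is thus $k$ if $\alpha>0$, and $1$ otherwise. Similarly, $\mu^i(c)$ is an increasing affine function, the same for all $i$, of
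$$(\alpha+\beta_i)_++(\alpha-\beta_i)_+=\alpha+\max(|\alpha|,|\beta_i|).\tag{2}$$
The table of $P^\eta$ therefore depends neither on $\eta$ nor on $P^0$. We call it $\tau$. Letting $\eta\to0$ proves the second property.

For the first property, let $1\le d\le D$, and let $c$ fix $u_{e,r_e}=v_e$ for $e<d$. The numbers $\alpha$ and $\beta_i$ are the value and the partial derivatives of $g$ at the point where all unfixed variables are zero. At this point, $U_e=v_e$ for $e<d$ and $U_e=0$ for $e\ge d$.

Only the first sum in $g$ contributes to $\alpha$, so
$$|\alpha|\le\sum_{e<d}(2^{e-1}+1/D)<2^{d-1}.$$
The same bound holds for $|\beta_i|$ when $x_i$ is an unfixed variable $u_{e,j}$ with $e<d$. The variables $u_{e,j}$ with $e>d$, and the variables outside the layout, have $\beta_i=0$. For the remaining variables, there are two cases.

- **Case $d<D$.** The variable $u_{d,j}$ has $|\beta_i|=2^{d-1}+\lambda_j$. A pool variable has $\beta_i\in\{0,2^{d-1}\}$.
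- **Case $d=D$.** The variable $z((r_1,\dots,r_{D-1},j),v)$ has $\beta_i=2^{D-1}+\lambda_j$. The other variables of $Z_v$ have $\beta_i=2^{D-1}$. The variables of the other pools have $|\beta_i|\le\lambda_0\le2^{D-1}$.

The sequence $\lambda_j$ is positive and decreasing. By (2), the variable of rank $j<n$ is $u_{d,j}$ in the first case, and $z((r_1,\dots,r_{D-1},j),v)$ in the second. After the last split, the conditional mean of $g$ is $\alpha+\beta_iz$ with $\beta_i>|\alpha|$. It has the sign of $z$. ∎

### 6.5 Lemma 4

*Proof.* The expected total reward is $(T+\epsilon\Gamma)/2$, where $\Gamma=\mathbb E\sum_t\mathbf 1_{k_t=k}h_t$. We must show that $\Gamma\le\kappa T$. We may assume that the player is deterministic.

**Case (a).** Reveal $k$ and $a$, and reveal the reward of $k$ after each step. Fix an address $j$. Given the hidden indices, the Kullback–Leibler divergence from the law of the data to the law in which address $j$ carries no signal is at most $T\epsilon^2/N$. As the indices are independent, this also bounds the mutual information between $i_j$ and the data.

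Let $\psi_j$ be the posterior of $i_j$ before step $t$. A draw from $\psi_j$ equals $i_j$ with probability $\mathbb E\sum_i\psi_j(i)^2$. Fano's inequality gives
$$\mathbb E\sum_i\psi_j(i)^2\le\frac{T\epsilon^2/N+\log2}{\log m}.$$
The conditional mean of $h_t$, given everything the player knows, is $\sum_i\psi_{J^a_t}(i)\sigma^a_{t,i}$. The current address and signs are independent of the past. The Cauchy–Schwarz inequality then gives
$$\frac\Gamma T\le\sqrt{\frac{T\epsilon^2/N+\log2}{\log m}}.$$
For large $C_0$, this proves (a). It also proves (b) when $K\le1+2/\kappa$.

**Case (b), with $K>1+2/\kappa$.** Let $\mathbb Q$ be the law of the observations when all rewards are fair coins. Let $\mathbb P_{k,a}$ be their law given $(k,a)$, averaged over the indices. Since $h_t\le1$,
$$\frac\Gamma T\le\frac1{K-1}+\operatorname*{mean}_{k,a}\ \mathrm{TV}(\mathbb P_{k,a},\mathbb Q).\tag{3}$$

Set $\omega=\kappa/10$ and $n_0=\lfloor\log m/(2\epsilon^2)\rfloor$. For large $C_0$,
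$$n_0\ge\max\Big\{\log m,\frac{e^2T}{\omega KN}\Big\}.$$
We say that $(k,a)$ *overflows* if, for some $j$, more than $n_0$ steps have $k_t=k$ and $J^a_t=j$.

*Overflows are rare.* Fix a sequence of actions, and an action $k$ that it plays at most $T/(\omega K)$ times. For each $(a,j)$, the count above is binomial with mean at most $n_0/e^2$. By Chernoff's bound, $(k,a)$ overflows with probability at most $Ne^{-n_0}\le e^{-n_0/2}$. These events are independent across blocks. Thus at least $\omega m$ blocks overflow with probability at most
$$2^me^{-\omega mn_0/2}\le e^{-\omega mn_0/4}\le e^{-mT/(KN)}\le e^{-Tm^{4/5}}.$$
There are at most $K^{T+1}\le m^T$ choices of a sequence and an action. The union bound over all of them is at most $\omega$ for large $C_0$, and it covers the sequence actually played.

Moreover, a fraction at most $2\omega$ of the actions $2,\dots,K$ are played more than $T/(\omega K)$ times. Hence the mean over $(k,a)$ of the $\mathbb Q$-probability of overflow is at most $4\omega$.

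*The likelihood ratio is close to one.* Fix $(k,a)$, and let $Y_t=2y_{k_t}(t)-1$. Let $\iota_{t,j}$ indicate that $t$ is one of the first $n_0$ steps with $k_t=k$ and $J^a_t=j$. Define the $\mathbb Q$-martingales
$$X_{j,i}(t)=\prod_{s\le t}(1+\epsilon\,\iota_{s,j}\sigma^a_{s,i}Y_s),\qquad\Lambda_j(t)=\frac1m\sum_iX_{j,i}(t).$$
Without overflow, $d\mathbb P_{k,a}/d\mathbb Q=\prod_j\Lambda_j(T)$.

The process $X_{j,i}(t)^2(1+\epsilon^2)^{-\sum_{s\le t}\iota_{s,j}}$ is also a martingale. Hence $\mathbb E_{\mathbb Q}X_{j,i}(t)^2\le(1+\epsilon^2)^{n_0}\le\sqrt m$.

We now bound $\iota_{t,j}$ by $\mathbf 1_{J_t^a=j}$, which removes the dependence on the player's current choice:
$$\mathbb E_{\mathbb Q}\big(\Lambda_j(t)-\Lambda_j(t-1)\big)^2\le\frac{\epsilon^2}N\,\mathbb E_{\mathbb Q}\Big(\frac1m\sum_iX_{j,i}(t-1)\sigma^a_{t,i}\Big)^2\le\frac{\epsilon^2}{N\sqrt m}.$$
Summing the orthogonal increments, we obtain for large $C_0$
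$$\mathbb E_{\mathbb Q}\Big(1-\prod_j\Lambda_j(T)\Big)_+\le\sum_j\mathbb E_{\mathbb Q}|\Lambda_j(T)-1|\le\sqrt{\frac{N\epsilon^2T}{\sqrt m}}\le\sqrt{\frac{\log m}{m^{1/10}}}\le\omega.$$
Since $\mathrm{TV}(\mathbb P_{k,a},\mathbb Q)=\mathbb E_{\mathbb Q}(1-d\mathbb P_{k,a}/d\mathbb Q)_+$, the right side of (3) is at most $\kappa/2+5\omega=\kappa$. ∎

### 6.6 Theorem 1

*Proof.* We recall the analysis of Exp4. Condition on the seeds, and let $\hat l_t(k)=\mathbf 1_{k_t=k}(1-y_k(t))/Q_t(k)$. Let $V_t$ be the average weight of the tables after step $t$. The inequality $e^{-x}\le1-x+x^2/2$ for $x\ge0$ gives
$$\log\frac{V_t}{V_{t-1}}\le-\lambda(1-y_{k_t}(t))+\frac{\lambda^2}2\sum_kQ_t(k)\hat l_t(k)^2 .$$
The last sum has expectation at most $K$. On the other hand,
$$V_T\ge\rho\exp\Big(-\lambda\sum_t\hat l_t(\pi^*(\mathbf x_t))\Big),$$
and $\hat l_t(\pi^*(\mathbf x_t))$ is an unbiased estimate of the loss of $\pi^*$. After averaging over the seeds, the regret is at most
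$$\frac{\mathbb E\log(1/\rho)}\lambda+\frac{\lambda KT}2\le\sqrt{2HKT}.\tag{4}$$
We take $H$ from Lemma 1. ∎

### 6.7 Theorem 2

*Proof.* We embed the game of Section 3.5 in a flat distribution, and we steer the forest towards the hidden variables.

**Parameters.** Suppose first that $p\le p_0$. Take $C_0\ge2^{D+1}$ from Lemma 4 with $\kappa=2^{-D-4}$. We choose a large constant $C_2$, and then a larger constant $C$. Apply Lemma 2 with $\ell=\lfloor W/C_2\rfloor$. The set of addresses is $B$. Its size $N$ satisfies $W^D/C\le N\le W^D$.

- For (a), take $b=1$ and $m=\lfloor M/(2n)\rfloor$. Then $m\ge\max\{C_0,2M/W\}$.
- For (b), take $b=m=\lfloor M^{5/12}\rfloor$. Then $m\ge\max\{C_0,(KN)^5\}$.

In both cases $2nmb\le M$. Let $\epsilon\le1/2$ be the largest value allowed by the corresponding case of Lemma 4.

**Contexts.** For each block $(J,\sigma)$ of the game, draw independent uniform signs $\xi_0,\dots,\xi_{D-1}$, and set $\zeta_i=\xi_0\cdots\xi_{D-1}\sigma_i$. The signs $\xi_d$ and $\zeta_i$ are independent and uniform. Write $J=(J_1,\dots,J_D)$. The block is encoded by the following variables, where $1\le d<D$, $0\le j<n$, $1\le i\le m$ and $v\in\{-1,1\}^{D-1}$:
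$$u_{d,j}=\begin{cases}\xi_d&j=J_d\\-1&\text{otherwise,}\end{cases}\qquad z_{j,i}=\begin{cases}\zeta_i&j=J_D\\-1&\text{otherwise,}\end{cases}\qquad z^+_{v,j}=\xi_0,\qquad z^-_{v,j}=-1 .$$
A block uses $n(D-1+m+2^D)\le2nm$ variables. The unused variables are constant.

With the rewards of the game, each value of the hidden parameters defines a distribution $P^0$. The encoding does not depend on these parameters. By Lemma 4, any player earns on average at most $(1+\kappa\epsilon)T/2$.

**Flatness.** In the hidden block, $h=\xi_0\cdots\xi_{D-1}\zeta_{i_J}$. Given the addresses, this is a product of $D+1$ independent signs, while each variable depends on at most one sign. A path of length at most $D$ misses one of the factors. Hence $\mathbb E[h\mathbf 1_c]=0$, and $P^0$ is flat.

**The forest.** We use the variables of the hidden block. The pool $Z_v$ contains the variables $z^\pm_{v,j}$. For $v=\mathbf 1$, it also contains the variables $z_{j,i}$. Apply Lemma 3 to the hidden action $k$ and the layout
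$$z(r,v)=\begin{cases}z^+_{v,r_D}&r\in A\\ z_{r_D,i_r}&r\in B\text{ and }v=\mathbf 1\\ z^-_{v,r_D}&\text{otherwise.}\end{cases}$$
Let $E_0=\{\xi_0=1\}$ and $E_1=\{\xi_1=\dots=\xi_{D-1}=\zeta_{i_J}=1\}$. A tree with rank vector $r\in I_n$ votes for $k$ in exactly two cases: $r\in A$ and $E_0$ holds, or $r=J$ and $E_1$ holds. The probability of a vote for $k$ is therefore
$$w(A)\mathbf 1_{E_0}+w_J\mathbf 1_{E_1}+\varepsilon',\qquad 0\le\varepsilon'\le Dq^n.\tag{5}$$
By Lemma 2, this is at least $1/2+\delta$ on $E_0\cap E_1$, and at most $1/2-\delta$ elsewhere.

For $L=\infty$, it follows that $\Phi=\mathbf 1_{E_0\cap E_1}$. For finite $L$, the condition on $W$ makes $L$ large, and $np\le4\log L/C_2$. For large $C_2$, we get
$$\delta\ge q^n\ge e^{-np/(1-p_0)}\ge L^{-1/4}.$$
Hoeffding's inequality then gives $|\Phi-\mathbf 1_{E_0\cap E_1}|\le e^{-2\sqrt L}$.

The event $E_0\cap E_1$ has probability $2^{-D-1}$, and $h=1$ on it. Hence
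$$\mathbb E[h\Phi]\ge2^{-D-3}=2\kappa.\tag{6}$$
For every value of the hidden parameters, the prescribed forest thus earns at least $(1+2\kappa\epsilon)T/2$ on $P^0$. For one of these values, the player's regret against it is at least $\kappa\epsilon T/2$. By Lemma 3, $\mathcal R^*(T)\ge\kappa\epsilon T/2$. Substituting the value of $\epsilon$ gives (a) and (b).

**The case $p^D=1/2$.** The conditions of (b) imply that $W=(1+\log L)/p$, and that $L$ is finite and large. We replace the output of Lemma 2 by
$$\ell=\Big\lfloor\frac{\log L}{4\log(1/q)}\Big\rfloor,\quad n=\Big\lceil\frac{2\log L}{\log(1/q)}\Big\rceil,\quad A=\{0\},\quad B=\{r:1\le|r|\le\ell\}.$$
We still have $W^D/C\le N\le W^D$. Since $n\le2W$, we also have $2nmb\le M$.

Now $w(A)=1/2$ and $L^{-1/4}/2\le w_J\le1/4$. Removing $\varepsilon'$ from (5) changes $\Phi$ by at most $LDq^n\le D/L$. Let $\varphi=\mathbb P(\mathrm{Bin}(L,1/2)>L/2)\le1/2$. Hoeffding's inequality gives, uniformly as $L\to\infty$,
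$$\Phi=\varphi\mathbf 1_{E_0}+(1-\varphi)\mathbf 1_{E_0\cap E_1}+o(1).$$
As $\mathbb E[h\mathbf 1_{E_0}]=0$, we get $\mathbb E[h\Phi]\ge2^{-D-2}-o(1)$. So (6) holds, and we conclude as before. ∎

### 6.8 Theorem 3

*Proof.* **Upper bound.** Let $\gamma=p^D-1/2$. The *greedy tree* of a table takes rank $0$ at every node. Let $G$ be the event that every leaf of the greedy tree of $\tau^*$ is reached by more than half of the trees. By Hoeffding's inequality,
$$\mathbb P(G^c)\le2^De^{-2L\gamma^2}.\tag{7}$$
For $L=\infty$, the event $G$ always holds.

On $G$, every table with the same greedy tree, including its leaf actions, gives the policy $\pi^*$. Hence $\log(1/\rho)\le2^D\log(KM)$ on $G$.

On $G^c$, we use (1). The number of entries consulted by one tree at one node is dominated by a geometric variable with second moment $(2-p)/p^2\le6$. Thus $(\mathbb ES^2)^{1/2}\le3\cdot2^DL$. By the Cauchy–Schwarz inequality,
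$$\mathbb E\log\frac1\rho\le\big(2^D+9\cdot2^{3D/2}Le^{-L\gamma^2}\big)\log(KM).$$
Since $Le^{-L\gamma^2}\le\gamma^{-2}$, inequality (4) gives the upper bound.

**Lower bound.** Use the game with $N=1$ and $b=m=\lfloor M^{5/12}\rfloor$. The context consists of the signs $\sigma^a_i$, completed by constant variables.

At the root, the hidden variable $h$ has score $1/2+\epsilon/4$, and the other variables have score $1/2$. All votes go to $1$ or $k$. With probability $p>1/2$, a tree tests $h$ at the root, and it then votes for $k$ exactly when $h=1$. Hence
$$\mathbb E[h\Phi]\ge\tfrac12\big[\mathbb P(\mathrm{Bin}(L,p)>L/2)-\mathbb P(\mathrm{Bin}(L,q)>L/2)\big].$$
The right side is positive for every $L$, and it tends to $1/2$, which is the value of $\mathbb E[h\Phi]$ for $L=\infty$. It is therefore at least $2\kappa$ for some $\kappa=\kappa(p)>0$. Lemma 4(b), with the largest admissible $\epsilon$, gives $\mathcal R^*(T)\ge\kappa\epsilon T/2$. ∎

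### 6.9 Theorem 4

*Proof.* **Case $p^D>1/2$.** Run Exp4 on all complete trees of depth $D$. There are at most $(KM)^{2^D}$ of them. On $G$, the forest equals one of these trees. By (4) and (7), the regret is at most
$$\sqrt{2KT2^D\log(KM)}+2^DTe^{-2\gamma^2(\log T)^2},$$
and the second term is bounded.

The weights can be summed recursively, in the manner of Helmbold and Schapire (1997). The weight of a tree is a product of factors, one for each pair of a leaf and its action. At depth $D$, let $F(c)$ be the sum of these factors over the actions. At smaller depths, let
$$F(c)=\sum_iF(c,x_i=-1)\,F(c,x_i=1).$$
A tree drawn according to the weights splits $c$ on $i$ with probability proportional to the $i$-th term. A descent through the paths that contain $\mathbf x_t$ then gives $Q_t$. Each step takes $O(K(2M)^D)$ operations.

**Case $p^D<1/2$.** Suppose that a player has running time $O((MT)^a)$ and regret $O(M^aT^{1-1/a})$ for some constant $a\ge1$. We solve the sparse parity problem for every $s>D$. Smaller values of $s$ are handled by exhaustive search.

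Apply Lemma 2 with a constant $\ell$ such that $|B|\ge s$. From an example $(\zeta,Y)$, build a context in which the variables $u_{d,j}$ are constant. Each pool $Z_v$ contains a copy of $\zeta$ and the constants $z^\pm_{v,j}=\pm1$. Thus $M=2^{D-1}m+O_s(1)$. Action 1 has reward $1/2$, and action 2 has reward $(1-(-1)^sY)/2$.

If $Y$ is pure noise, the player's expected average reward is $1/2$.

If $Y$ is a noisy parity of $S$, the distribution is flat because $s>D$. Choose $s$ elements of $B$, and match them with the bits of $S$. For these elements, let $z(r,v)$ be the copy in $Z_v$ of the matched bit. Let $z(r,v)=z^+_{v,r_D}$ for $r\in A$, and $z(r,v)=z^-_{v,r_D}$ for all other $r$.

By Lemmas 2 and 3, the prescribed forest plays action 2 exactly when some bit of $S$ equals $1$, except with probability at most $e^{-2L\delta^2}$. We have
$$\mathbb E\Big[\mathbf 1_{\exists i\in S:\ \zeta_i=1}\prod_{i\in S}\zeta_i\Big]=-(-1)^s2^{-s}.$$
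The forest therefore earns $1/2+2^{-s-2}-o(1)$ per step as $T\to\infty$. By Lemma 3, the regret bound applies against this forest. For some $T=O_s(m^{a^2})$, the player's expected average reward is then at least $1/2+2^{-s-3}$.

Averaging $O(4^s)$ independent runs distinguishes the two cases. The reduction never uses $S$, and its running time is $O_s(m^{a'})$ with $a'$ independent of $s$. This contradicts the sparse parity assumption. ∎
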